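# Minimum Risk of the Sample Gini Index over All Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential estimators of the Gini index are usually compared with the best fixed sample size, whose risk (squared error plus a cost $c$ per observation) has order $c^{1/2}$. This paper determines how much smaller the risk can be when the estimator remains the sample Gini index and only the stopping rule changes. Suppose that the income distribution is continuous, has a finite fourth moment, and has a positive, continuously differentiable density on some interval. Then the infimum of the risk over all stopping rules, including rules that know the distribution, has order $c^{9/14}$, and we identify its leading constant. With ten moments, a rule using only the data and a reference value attains this order whenever the Gini index equals that value. At every other fixed distribution satisfying these assumptions, its risk is within $o(c)$ of that of the De–Chattopadhyay rule. The gain is not uniform: reducing the ratio regret to a small value $\rho$ at one distribution raises it to order $\rho^{-2}$ nearby, and this order is sharp.

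## 1. INTRODUCTION

Income inequality is commonly summarized by the Gini index. Between censuses the index must be estimated from a sample, and every interview has a cost. For independent nonnegative incomes $X_1,X_2,\ldots$ with distribution $F$, the index and its usual estimator are
$$G_F=\frac{\Delta}{2\mu},\qquad G_n=\frac{\widehat\Delta_n}{2\overline X_n},\qquad \widehat\Delta_n=\binom n2^{-1}\sum_{i<j\le n}|X_i-X_j|,$$
where $\mu=EX_1$ and $\Delta=E|X_1-X_2|$. For a known weight $A>0$, a stopping rule $N$ has risk
$$R_N(F)=A\,E(G_N-G_F)^2+c\,EN. \tag{1.1}$$

Let $\xi^2$ be the asymptotic variance of $\sqrt n\,G_n$. The asymptotically best fixed sample size is $n_c=\xi\sqrt{A/c}$, with risk asymptotic to $2cn_c$. De and Chattopadhyay (2015) constructed a rule that matches this risk as $c\downarrow0$ without knowing $\xi$, provided $EX_1^{16}$ and $EX_1^{-24}$ are finite. They call $2cn_c$ the minimum possible risk. It is a minimum over fixed sample sizes, however, whereas (1.1) is defined for every stopping rule. We find the minimum over all of them.

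### 1.1. Literature Review and Our Contributions

#### 1.1.1. Literature on minimum risk point estimation

The fixed-sample benchmark goes back to Robbins (1959). Ghosh and Mukhopadhyay (1979) attained it for a mean without parametric assumptions, and Sen and Ghosh (1981) did so for U-statistics. For the mean, Chow and Martinsek (1982) bounded the excess over the benchmark, called the regret, by $O(c)$. Martinsek (1983, 1988) showed that the regret can be negative, so that optional stopping can beat every fixed sample size. These are the closest results to ours, and the gain in them has order $c$. Woodroofe (1985) and Tahir (1989) gave lower bounds for the worst regret over a neighbourhood. Such bounds do not limit the gain at one distribution.

Later sequential work on the Gini index includes confidence intervals (Chattopadhyay and De, 2016) and complex survey designs (Shivam et al., 2026). It also uses a fixed sample size as the benchmark.

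#### 1.1.2. Literature on optional stopping and superefficiency

Sampling until the data support a chosen conclusion is an old idea (Anscombe, 1954). Chow and Robbins (1965) and Shepp (1969) maximized the expectation of a stopped average. Shin et al. (2019) bounded its squared error from above. Favouring one parameter value is the idea behind Hodges' estimator (Le Cam, 1953), and Brown and Low (1996) quantified the cost at other values. Hodges' estimator reports the favoured value itself. Here the reported value must be $G_N$, and this restriction produces new rates.

#### 1.1.3. Contributions of this paper

Under condition (C) below, we prove that $\inf_NR_N(F)$ is asymptotic to a universal constant times $c\,n_c^{5/7}$. To our knowledge, even the order of this infimum was not known, for the Gini index or for a mean. Assuming ten moments, we also give a simple rule that attains the order on a whole level set of the Gini index, and we find the order of the price paid nearby.

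Section 2 describes the stopping rules and Section 3 states the results. Section 4 explains the exponent and shows that it can change for discrete incomes. Section 5 concludes, and the appendix contains the proofs.

## 2. SEQUENTIAL METHODS OF ESTIMATION

Let $\mathcal F_n$ be generated by $X_1,\ldots,X_n$ and an independent randomization. A stopping rule is an almost surely finite stopping time $N\ge2$. Its *ratio regret* is
$$\rho_N(F)=R_N(F)/(2cn_c),$$
with $n_c$ computed at $F$. We use the following condition.

**(C)** $F$ is continuous, $EX_1^4<\infty$, and on some open interval $\mathcal I$ it has a positive, continuously differentiable density $f$.

All exponential, gamma and lognormal distributions satisfy (C). The influence function of the Gini index is
$$\psi(x)=\frac{E|x-X_1|-\Delta-G_F(x-\mu)}{\mu},\qquad \psi'(x)=\frac{2F(x)-1-G_F}{\mu},$$
and $\xi^2=E\psi(X_1)^2$. A level set of $\psi$ either has at most two points or is an interval on which $F$ is constant. Hence $\psi(X_1)$ has a continuous distribution, and $\xi>0$.

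For a fixed pilot size $n_0\ge4$ and $\gamma\in(0,1/2)$, the De–Chattopadhyay rule is
$$N_c=\min\{n\ge n_0:\ n\ge\sqrt{A/c}\,(V_n+n^{-\gamma})\},$$
where
$$V_n^2=\frac{\widehat\Delta_n^2s_n^2}{4\overline X_n^4}-\frac{\widehat\Delta_n\widehat\tau_n}{\overline X_n^3}+\frac{\widehat\Delta_n^2}{\overline X_n^2}+\frac{s_{wn}^2}{4\overline X_n^2}.$$
Here $s_n^2$ is the sample variance, $\widehat\tau_n$ is the U-statistic with kernel $\frac12(x+x')|x-x'|$, and $s_{wn}^2$ is the sample variance of the $n$ numbers $\frac2{n-1}\sum_{i\le n}|X_i-X_j|$.

Now suppose that a reference value $g\in(0,1)$ is available, such as the index at the last census. For an integer $k$, define
$$N_{g,k}=\min\Big(N_c,\ \inf\{n\ge k:\ |G_n-g|\le k^{-3/2}\}\Big). \tag{2.1}$$
This rule needs no other information about $F$, and it never takes more observations than $N_c$.

## 3. THEORETICAL RESULTS

Two constants enter the main result. Let $W$ be standard Brownian motion, and put
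$$u(x)=\inf_\sigma E\Big[\frac{(x+W_\sigma)^2}{\sigma^2}+\sigma\Big]. \tag{3.1}$$
The infimum is over stopping times of any filtration in which $W$ is a Brownian motion, and $0/0=0$. For each positive integer $M$, consider the equation
$$w(t)=\int_t^M\frac{1-\frac43\,s\,w(s)_+^{3/2}}{\sqrt{2\pi(s-t)}}\,ds,\qquad 0\le t\le M. \tag{3.2}$$

**Lemma 3.1.**

(i) *The limit $\lambda=\lim_{x\downarrow0}u(x)/x$ exists, and $1.75\le\lambda\le2.81$.*

(ii) *Equation (3.2) has a unique continuous solution $w_M$, and $\kappa=\sup_Mw_M(0)$ satisfies $0.67\le\kappa\le1.01$.*

**Theorem 3.1.** *Under (C), as $c\downarrow0$,*
$$\inf_NR_N(F)\sim\kappa\lambda^{6/7}\,c\,n_c^{5/7}=\kappa\lambda^{6/7}(A\xi^2)^{5/14}\,c^{9/14}.$$
*The infimum is over all stopping rules, which may depend on $F$.*

The constant $\kappa\lambda^{6/7}$ lies between $1.08$ and $2.45$ and does not depend on $F$. The smallest ratio regret is therefore asymptotic to $\frac12\kappa\lambda^{6/7}n_c^{-2/7}$. To attain this order, it is enough to know $G_F$.

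**Theorem 3.2.** *Assume (C) and $EX_1^{10}<\infty$. As $c\downarrow0$, the following hold uniformly over integers $k$ with $(A/c)^{3/14}\le k\le(A/c)^{1/2}$.*

(i) *If $G_F=g$, then $\rho_{N_{g,k}}(F)=O(\sqrt{k/n_c})$. In particular, $k=\lceil(A/c)^{3/14}\rceil$ gives risk $O(c^{9/14})$.*

(ii) *If $G_F\ne g$, then $R_{N_{g,k}}(F)=R_{N_c}(F)+o(c)$.*

Both statements concern a fixed $F$. The next theorem gives the price at neighbouring distributions. Let $b$ be a bounded function with $Eb(X_1)=0$ and $E[b(X_1)\psi(X_1)]\ne0$. Fix $\theta_0>0$ with $\theta_0\|b\|_\infty\le1/2$, and put $dF_\theta=(1+\theta b)\,dF$.

**Theorem 3.3.** *Assume (C) and $EX_1^{10}<\infty$. There are constants $C_1\ge1$ and $\rho_0>0$ such that, for all small $c$ and all $\rho\in[C_1n_c^{-2/7},\rho_0]$,*
$$\frac1{C_1\rho^{2}}\ \le\ \inf_{N:\ \rho_N(F)\le\rho}\ \ \sup_{|\theta|\le\theta_0}\rho_N(F_\theta)\ \le\ \frac{C_1}{\rho^{2}}.$$
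*The upper bound is attained by a rule of the form (2.1).*

## 4. EXTENSIONS AND DISCUSSIONS

### 4.1. Explaining the Exponent

The following heuristic guides the proofs. The process $n(G_n-G_F)$ resembles a random walk. By time $k$ it has made about $\sqrt k$ visits to a bounded neighbourhood of zero. The closest visit is at distance about $k^{-1/2}$, which corresponds to a squared error $k^{-3}$.

A rule that waits for this accuracy usually stops at a time of order $k$. With probability about $\sqrt{k/n_c}$, however, it is caught in an excursion lasting until time $n_c$, and then it loses about $1/n_c$. Balancing $k^{-3}$ against $k^{1/2}n_c^{-3/2}$ gives $k=n_c^{3/7}$ and risk $n_c^{-9/7}\asymp c^{9/14}$. The constant $\lambda$ measures the cost of the long excursions. Equation (3.2) determines which early visits to accept.

### 4.2. Discrete Incomes

Moment assumptions alone do not give Theorem 3.1. Let incomes be $0$ or $1$ with equal probabilities, and set $G_n=0$ if all observations vanish. Let $B_n=\sum_{i\le n}(2X_i-1)$. Unless all observations vanish,
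$$G_n-G_F=\frac{1-B_n}{2(n-1)}.$$
Stop at the first $n\ge2$ with $B_n=1$, or at $\lceil n_c\rceil$ if that is earlier. The hitting time has tail $O(n^{-1/2})$, so $EN=O(n_c^{1/2})$. Also $E(1-B_N)^2=1+EN$, and the error vanishes unless $N=\lceil n_c\rceil$. The risk is therefore $O(n_c^{-3/2})=O(c^{3/4})$.

## 5. CONCLUDING REMARKS

Under (C), optional stopping can lower the risk of the sample Gini index from order $c^{1/2}$ to order $c^{9/14}$, and no further. With ten moments, the rule (2.1) achieves this whenever the index equals a reference value, at a cost of $o(c)$ at each other fixed distribution in that class. The usual pointwise criteria of first- and second-order risk efficiency therefore record no loss from using (2.1). Theorem 3.3 shows that there is a large one: any rule with risk $O(c^{9/14})$ at $F$ has ratio regret at least of order $n_c^{4/7}$ nearby. The gain is a form of superefficiency, and it is a reason to compare stopping rules uniformly over neighbourhoods.

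## 6. APPENDIX: AUXILIARY RESULTS AND PROOFS

Write $\varphi$ for the standard normal density and $p_s(x)=s^{-1/2}\varphi(x/\sqrt s)$. The letter $C$ denotes a positive constant that may change from line to line and never depends on $c$ or on the stopping rule.

### 6.1. Proof of Lemma 3.1

*(i)* The function $u$ is even. For $0<x<a$, run $x+W$ until it hits $0$ or $a$. Stop at $0$, and at $a$ start a nearly optimal rule for $u(a)$. Elapsed time only enlarges the denominator in (3.1), so
$$u(x)\le x(a-x)+(x/a)u(a).$$
Thus $u(x)/x+x$ is nondecreasing, and $\lambda$ exists.

For $x\ge1$, the choice $\sigma=x$ costs at most $3x$. Combined with the preceding construction for $a=1$, this gives an explicit rule costing at most $4|x|$ from any $x$.

For a lower bound, the inequality of arithmetic and geometric means gives
$$y^2/s^2+y^2/3+2s/3\ge4\cdot3^{-3/4}|y|.$$
If $E\sigma<\infty$, then $E(x+W_\sigma)^2=x^2+E\sigma$ and $E|x+W_\sigma|\ge|x|$. Consequently
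$$1.75|x|-x^2/3\le u(x)\le4|x|. \tag{6.1}$$
Finally, stop on hitting zero or at time $\sqrt3$. By reflection, $E(x+W_\sigma)^2\sim x(8\sqrt3/\pi)^{1/2}$ as $x\downarrow0$. The cost is at most $4/3$ times this expectation, so $\lambda\le2.81$.

*(ii)* Replace $w_+$ in (3.2) by $\min(w_+,\sqrt M)$. The right side is then a contraction in the norm $\sup_te^{-\alpha(M-t)}|w(t)|$ for large $\alpha$. Every solution of either equation satisfies $w(t)\le\sqrt{2(M-t)/\pi}$, so the two equations have the same unique solution. Substituting this bound with $M=1$ gives
$$w_1(0)\ge\sqrt{2/\pi}-\frac{4(2/\pi)^{3/4}}{3\sqrt{2\pi}}\int_0^1s^{1/2}(1-s)^{3/4}ds>0.67.$$

For $w=w_M$, define $\beta(t)=\frac43t\,w(t)_+^{3/2}$ and
$$K(x,t)=\int_t^M\beta(s)p_{s-t}(x)\,ds,\qquad H(x,t)=E|x+W_{M-t}|-K(x,t). \tag{6.2}$$
Both $K$ and $H(x,t)-|x|$ are bounded and uniformly continuous. Moreover, $H(0,t)=w(t)$ and $H(x,M)=|x|$.

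Let $\mathcal L$ be the local time of $W$ at zero, and let $I_t=\frac98\int_0^ts\,d\mathcal L_s$. The process $H(W_t,t)-\int_0^t\beta\,d\mathcal L$ is a martingale. Also
$$\beta(s)\ge s\int_{-9/16}^{9/16}(w(s)-z^2)\,dz=\tfrac98s\big(w(s)-\tfrac{27}{256}\big).$$
Integration by parts and Tanaka's formula give
$$w(0)-\tfrac{27}{256}\le E\big[e^{-I_M}|W_M|\big]=E\int_0^Me^{-I_t}d\mathcal L_t\le\int_0^\infty e^{-l^{3/2}}dl=\Gamma(5/3).$$
The last inequality uses that inverse local time is a subordinator with Laplace exponent $z\mapsto\sqrt{2z}$. Hence $\kappa\le1.01$. ∎

### 6.2. Lemmas to Prove the Main Results

Assume (C). Write $G=G_F$, $T=n_c$, $y=\psi/\xi$ and $Y_i=y(X_i)$. Define
$$S_n=\sum_{i\le n}Y_i,\qquad Z_n=\frac{n(G_n-G)}{\xi},\qquad L_n=\frac{Z_n^2}{n^2}+\frac n{T^2}.$$
Then $R_N(F)=cT^2\,EL_N$. Removing the random denominator from $Z_n$ gives
$$U_n=\frac{\overline X_n}{\mu}Z_n=\frac1{\mu\xi}\Big\{\frac1{n-1}\sum_{i<j\le n}|X_i-X_j|-G\sum_{i\le n}X_i\Big\}.$$
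The Hoeffding decomposition (Lee, 1990) reads $U_n=S_n+nD_n$. Here $D_n$ is a U-statistic whose symmetric kernel $d$ has a finite fourth moment and satisfies $Ed(x,X_1)=0$. Let $F_n$ be the empirical distribution function, and put
$$e_n(x)=\frac2n\sum_{i\le n}d(X_i,x),\qquad r_n=\frac{Z_n-S_n}n,$$
$$\delta_n=\sqrt n\,|D_n|+\|e_n\|_{L^4(F)}+\|F_n-F\|_\infty+|\overline X_n/\mu-1|.$$
Set $S_0,U_0,D_0,e_0,\delta_0$ equal to zero. For $n=0$ or $n\ge2$, and $l=n+j\ge2$ with $j\ge1$, splitting the sum that defines $D_l$ gives
$$U_l-U_n-(S_l-S_n)=\frac1{l-1}\Big\{-njD_n+n\sum_{n<i\le l}e_n(X_i)+2\sum_{n<i<i'\le l}d(X_i,X_{i'})\Big\}. \tag{6.3}$$
Given $\mathcal F_n$, the right side has $L^2$ norm at most $\sqrt j\,\delta_n+Cj/l$.

**Lemma 6.1.** *For $k\ge2$,*
$$\Big\|\sup_{n\ge k}(\delta_n+|G_n-G|)\Big\|_4\le Ck^{-1/2},\qquad \Big\|\sup_{n\ge k}(|D_n|+|r_n|)\Big\|_2\le Ck^{-1}.$$
*Also, $\Xi=\sup_{n\ge2}n^{-1/10}(|U_n-S_n|+|Z_n-S_n|)$ belongs to $L^2$.*

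*Proof.* Burkholder's inequality gives $\|D_n\|_4\le C/n$. It also shows that $\widehat\Delta_n-\Delta$, $\overline X_n-\mu$ and $\|e_n\|_{L^4(F)}$ have $L^4$ norms $O(n^{-1/2})$. The same holds for $\|F_n-F\|_\infty$, by the Dvoretzky–Kiefer–Wolfowitz inequality. The absolute values of these five sequences are reverse submartingales. Since $0\le G_n\le1$, the identities
$$\mu(G_n-G)=\tfrac12(\widehat\Delta_n-\Delta)-G_n(\overline X_n-\mu),\qquad r_n=D_n-\frac{G_n-G}{\xi}\Big(\frac{\overline X_n}\mu-1\Big) \tag{6.4}$$
reduce all assertions to Doob's inequality and the Cauchy–Schwarz inequality. Where a power of $n$ occurs inside the supremum, apply them on dyadic blocks and sum. ∎

We next need a conditional local limit theorem that remains useful on shrinking intervals. Its proof uses integration by parts in the manner of Malliavin calculus; see Bally and Caramellino (2016) for this method applied to sums.

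**Lemma 6.2.** *For each $\epsilon>0$ there are $j(\epsilon)$ and $\delta(\epsilon)>0$ with the following property. Let $n=0$ or $n\ge2$, let $j\ge j(\epsilon)$, and let $q\ge0$ be continuous with compact support. On $\{\delta_n\le\delta(\epsilon)\}$,*
$$-\frac{\epsilon\|q\|_1}{\sqrt j}\le E[q(U_{n+j})\mid\mathcal F_n]-\int q(z)\,p_j(z-U_n)\,dz\le\frac{\epsilon\|q\|_1}{\sqrt j}+C\|q\|_\infty e^{-j/C},$$
*where $\|q\|_1=\int q(z)\,dz$.*

*Proof.* Work conditionally on $\mathcal F_n$, put $l=n+j$, and let sums run over $n<i\le l$.

Choose a smooth function $\chi$, compactly supported in $\mathcal I$, with $E[\chi(X_1)y'(X_1)]=1$. Let $\zeta=-(\chi f)'/f$ on $\mathcal I$ and $\zeta=0$ elsewhere. Then $\zeta$ is bounded, $E\zeta(X_1)=0$, and $E[\zeta(X_1)Y_1]=1$.

Away from ties, the derivative of $U_l$ in its $i$th argument is
$$\partial_iU_l=\frac1{\mu\xi}\Big\{\frac{2\,\#\{i'\le l:X_{i'}<X_i\}}{l-1}-1-G\Big\}.$$
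It differs from $y'(X_i)$ by at most $C(\|F_l-F\|_\infty+1/l)$. Put $B=j^{-1}\sum\chi(X_i)\partial_iU_l$. The inequalities of Hoeffding and of Dvoretzky–Kiefer–Wolfowitz show that $P(B<1/2)\le Ce^{-j/C}$ when $\delta_n$ is small. They also show that $B\to1$ in probability as $j\to\infty$ and $\delta_n\to0$.

As a function of one new observation $X_i$, the variable $B$ has total variation at most $C/j$. Indeed, $\partial_iU_l$ is bounded and monotone in $X_i$, and each other derivative has one jump of size $O(1/l)$.

Choose a smooth $\vartheta$ with values in $[0,1]$, equal to $0$ below $1/4$ and to $1$ above $1/2$. The function $\widetilde\vartheta(x)=\vartheta(x)/x$ is bounded and Lipschitz. Let $\Psi(z)=\int_{-\infty}^zq$. Stieltjes integration by parts in each coordinate gives
$$jE[q(U_l)\vartheta(B)]=\sum E\big[\widetilde\vartheta(B)\chi(X_i)\,\partial_i\{\Psi(U_l)\}\big]=E\Big[\Psi(U_l)\widetilde\vartheta(B)\sum\zeta(X_i)\Big]+O(\|q\|_1).$$
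The error comes from the variation of $\widetilde\vartheta(B)$, which contributes at most $C\|\Psi\|_\infty/j$ per coordinate. With $\Sigma=j^{-1/2}\sum\zeta(X_i)$, this becomes
$$\sqrt j\,E[q(U_l)\vartheta(B)]=\int q(z)\,E\big[1(U_l>z)\widetilde\vartheta(B)\Sigma\big]dz+O(\|q\|_1/\sqrt j).$$

Let $j\to\infty$ and $\delta_n\to0$ along any sequence of histories. By (6.3) and the central limit theorem, $((U_l-U_n)/\sqrt j,\Sigma)$ converges to a centred Gaussian pair $(\mathcal N,\Sigma_\infty)$ with $E\mathcal N^2=E\mathcal N\Sigma_\infty=1$. Since $\Sigma$ is bounded in $L^2$,
$$E\big[1(U_l>U_n+x\sqrt j)\,\widetilde\vartheta(B)\Sigma\big]\to E[1(\mathcal N>x)\Sigma_\infty]=\varphi(x).$$
This also holds when $x$ varies and converges in $[-\infty,\infty]$, so the convergence is uniform in $x$. Finally, $0\le E[q(U_l)(1-\vartheta(B))]\le C\|q\|_\infty e^{-j/C}$. ∎

The next lemma solves the early part of the stopping problem.

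**Lemma 6.3.** *Fix $M$. For an integer $m$, let $J=Mm$ and $\ell_n=m^3Z_n^2/n^2$. Put $\Gamma_n=\ell_n$ for $2\le n<J$, and $\Gamma_J=|S_J|/\sqrt m$. Then*
$$\inf_{N\le J}E\Gamma_N\to w_M(0)\qquad\text{as }m\to\infty.$$

*Proof.* Constants in this proof may depend on $M$. Use the notation (6.2), and put
$$m_0=\lceil m^{3/4}\rceil,\qquad H_n=H(S_n/\sqrt m,\,n/m),\qquad Q_n=(w(n/m)-\ell_n)_+\,1(n>m_0).$$

*Step 1. For every fixed $r$, we have $P(\min_{2\le n\le m_0}\ell_n<r)\to0$.*

If $\ell_n<r$ and $\overline X_n\le2\mu$, then $|U_n|\le2\sqrt r\,nm^{-3/2}$. By Lemma 6.2, started at time zero, this has probability at most $C\sqrt{rn}\,m^{-3/2}+Ce^{-n/C}$ for large $n$. Thus, for large fixed $n_1$, the indices $n_1\le n\le m_0$ contribute at most
$$o(1)+Ce^{-n_1/C}+P\Big(\sup_{n\ge n_1}\overline X_n>2\mu\Big).$$
For each $n<n_1$, we have $P(\ell_n<r)\to P(U_n=0)$. This is zero, because $F$ is continuous and $U_n$ is a nonzero linear form on each ordering of the sample. Now let $n_1\to\infty$.

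*Step 2. Uniformly over stopping times $0\le N\le J$,*
$$E\sum_{N<n\le J}Q_n=EK(S_N/\sqrt m,\,N/m)+o(1). \tag{6.5}$$

Replacing $N$ by $\max(N,m_0)$ leaves the left side unchanged and changes the right side by $o(1)$. So assume $N\ge m_0$. By Lemma 6.1, the event $\{\sup_{n\ge m_0}\delta_n>m^{-1/10}\}$ has probability $O(m^{-11/10})$. It contributes $o(1)$ to the expectation of any sum of $J$ bounded terms. Off this event, for $n>m_0$, $Q_n$ lies between $q_n^-(U_n)$ and $q_n^+(U_n)$, where
$$q_n^\pm(z)=\Big(w(n/m)-\frac{m^3z^2}{n^2(1\pm m^{-1/10})^2}\Big)_+.$$
These functions are uniformly bounded and vanish for $|z|>Cm^{-1/2}$. Their integrals are $(1\pm m^{-1/10})m^{-1/2}\beta(n/m)$.

Fix $\epsilon>0$ and $j_0\ge j(\epsilon)$, and condition on $\mathcal F_N$ with $\delta_N\le m^{-1/10}$. For each $1\le j<j_0$, the conditional expectation of $q^\pm_{N+j}(U_{N+j})$ tends to zero uniformly, by (6.3) and the continuity of the distribution of $S_j$. By Lemma 6.2, the conditional expectations of the other terms sum to
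$$\frac1m\sum_{j_0\le j\le J-N}\beta\Big(\frac{N+j}m\Big)\,p_{j/m}\Big(\frac{U_N}{\sqrt m}\Big)+O(\epsilon+e^{-j_0/C})+o(1).$$
The $j$th term of this Riemann sum is at most $C/\sqrt{mj}$, so the sum equals $K(U_N/\sqrt m,N/m)+o(1)$ uniformly. Lemma 6.1 allows us to replace $U_N$ by $S_N$ in the expectation. Letting $\epsilon\to0$ and $j_0\to\infty$ proves (6.5).

*Step 3. An approximate martingale identity.*

The central limit theorem in the Wasserstein metric gives
$$\max_{j\le J}\sup_x\big|E|x+S_j/\sqrt m|-E|x+W_{j/m}|\big|\to0.$$
Together with (6.5), this yields
$$EH_N=E\Big[|S_J|/\sqrt m-\sum_{N<n\le J}Q_n\Big]+o(1).$$
Subtracting the case $N=0$, we obtain, uniformly in $N$,
$$EH_N=w(0)+E\sum_{n\le N}Q_n+o(1). \tag{6.6}$$

*Step 4. Verification.*

If $n<J$ and $\ell_n<r$, then $|S_n|\le M\sqrt{r/m}+\Xi J^{1/10}$. Since $H(0,t)=w(t)$, for every fixed $r$,
$$\max_{2\le n<J}|H_n-w(n/m)|\,1(\ell_n<r)\to0\quad\text{in probability}. \tag{6.7}$$
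Also, $\max_{n\le J}|H_n|$ is bounded in $L^2$, by Doob's inequality.

Consider $\max_{2\le n\le J}(H_n-Q_n-\Gamma_n)_+$. The term with $n=J$ is zero. On the event $\{\max_nH_n\le r\}$, every term with $\ell_n\ge r$ is zero. By Step 1 and (6.7), the remaining terms tend to zero uniformly in probability. As $r$ is arbitrary, the maximum tends to zero in probability, and hence in $L^1$. Therefore (6.6) gives
$$E\Gamma_N\ge EH_N-EQ_N-o(1)\ge w(0)-o(1).$$

For the reverse inequality, let $N^*$ be the first $n$ with $Q_n>0$, capped at $J$. If $N^*<J$, then $\Gamma_{N^*}=w(N^*/m)-Q_{N^*}$ and $\ell_{N^*}<\sqrt M$. If $N^*=J$, then $\Gamma_J=H_J$ and $Q_J=0$. By (6.7) and (6.6),
$$E\Gamma_{N^*}=EH_{N^*}-EQ_{N^*}+o(1)=w(0)+o(1).\qquad∎$$

The next two lemmas connect the late part of the problem with (3.1).

**Lemma 6.4.** *If $k\ge2$ and $EN\le T$, then*
$$T\,E[L_N;\,N\ge k]\ge E[u(S_k/\sqrt T);\,N\ge k]-C(T^{-2/5}+k/T).$$

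*Proof.* Let $\Lambda(x,s)=\min(x^2/s^2,\,4|x|)$. Differentiation shows that
$$|\Lambda(x,s)-\Lambda(x',s)|\le8|x-x'|,\qquad|\Lambda(x,s)-\Lambda(x,s')|\le16|x|^{1/2}|s-s'|.$$
At any stopping time one may either stop or continue with the explicit rule of Section 6.1. Hence every $\sigma$ satisfies
$$u(x)\le E[\sigma+\Lambda(x+W_\sigma,\sigma)]. \tag{6.8}$$

Use the Skorokhod embedding to write $S_n=W_{t_n}$. The increments of $t_n$ are i.i.d. with mean one, and they have finite variance because $EY_1^4<\infty$. Recover $X_n$ from $Y_n$ using independent auxiliary variables, and include these in the initial $\sigma$-field of the Brownian filtration. On $\{N\ge k\}$, the variable $\sigma=(t_N-t_k)/T$ is then a stopping time for the rescaled motion after $t_k$. Wald's identities give
$$E[\sigma;N\ge k]\le E[N/T;N\ge k],\qquad\|(\sigma-N/T)1(N\ge k)\|_2\le(k+C\sqrt T)/T.$$

Now $TL_N\ge N/T+\Lambda(Z_N/\sqrt T,N/T)$. Replacing $Z_N$ by $S_N$ costs at most
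$$8T^{-1/2}E[\Xi N^{1/10}]\le CT^{-2/5}$$
in expectation. Since $ES_N^2\le T$, replacing $N/T$ by $\sigma$ inside $\Lambda$ costs at most $C(k+\sqrt T)/T$. Apply (6.8) conditionally at time $t_k$. ∎

**Lemma 6.5.** *For every $a>0$ there is $\eta>0$ such that, for large $T$ and either sign, some stopping time $\sigma\ge\eta T$ of the walk $(S_n)$ satisfies*
$$E\Big[\frac{(\pm a\sqrt T+S_\sigma)^2}{\sigma^2}+\frac\sigma{T^2}\Big]\le\frac{u(a)+a^2}T.$$

*Proof.* Take a nearly optimal $\sigma$ for $u(a)$. If $\sigma_0$ is the time at which $W$ hits $-a/2$, then
$$\sigma^{-2}\le\sigma_0^{-2}+4(a+W_\sigma)^2/(a\sigma)^2,$$
so $E\sigma^{-2}<\infty$. Truncate $\sigma$ at $R$ and round it up to a multiple of $\eta$. The cost increases by at most
$$(a^2+R)/R^2+\eta+\eta E\min(\sigma,R)^{-2},$$
which can be made arbitrarily small.

It therefore suffices to allow stopping at finitely many times $i\eta$, $i\ge1$. Compare this problem with the problem for the walk at times $\lceil i\eta T\rceil$. Both are solved by backward induction, with continuous value functions of at most quadratic growth. At each step, the rescaled value functions of the walk converge locally uniformly to the Brownian ones, by the central limit theorem with convergence of second moments. ∎

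The last lemma controls the period between the two parts.

**Lemma 6.6.** *There are $\delta_*\in(0,1/2]$ and $C$, depending only on $F$, with the following property. Let $0<h\le1$ and $2\le k\le\bar n$. Let $\nu$ be a stopping time with values in $[k,\bar n]$ such that $|U_n|>h$ and $\delta_n\le\delta_*$ whenever $k\le n<\nu$. Then*
$$E|S_\nu|-E|S_k|\le C(h^{-1}+k^{1/4}+\bar n^{1/10}).$$

*Proof.* By (6.3),
$$U_{n+1}-U_n=\{Y_{n+1}+e_n(X_{n+1})\}-D_n.$$
When $\delta_n\le1/2$, the term in braces has conditional mean zero, conditional variance at least $1/4$, and bounded conditional third absolute moment.

Let $\Phi(x)=|x|+\sqrt{1+|x|}$. For $|x|\ge1$ and all $z$,
$$\Phi(x+z)\le\Phi(x)+\Phi'(x)z-\frac{z^2}{8(1+|x|)^{3/2}}+\frac{C|z|^3}{x^2}.$$
This follows from Taylor's formula if $|z|\le|x|/2$, and from the Lipschitz property of $\Phi$ otherwise. Hence there is a constant $x_0$ such that, when $\delta_n\le1/2$,
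$$E[\Phi(U_{n+1})\mid\mathcal F_n]\le\Phi(U_n)+C\,1(|U_n|\le x_0)+C|D_n|. \tag{6.9}$$

Apply Lemma 6.2 with $\epsilon=\varphi(1)/2$, a fixed $j\ge\max\{j(\epsilon),(x_0+1)^2\}$, and $q(z)=(1-|z|/h)_+$. Put $\delta_*=\min\{\delta(\epsilon),1/2\}$. If $|U_n|\le x_0$ and $\delta_n\le\delta_*$, then
$$P(|U_{n+j}|\le h\mid\mathcal F_n)\ge\epsilon h/\sqrt j.$$
For $n\ge k$, the event $|U_{n+j}|\le h$ forces $\nu\le n+j$. Therefore
$$\frac{\epsilon h}{\sqrt j}\sum_{n\ge k}P(n<\nu,\ |U_n|\le x_0)\le\sum_{n\ge k}P(n<\nu\le n+j)\le j.$$
Summing (6.9) up to $\nu$ gives $E\Phi(U_\nu)\le E\Phi(U_k)+C/h+C\log\bar n$. Finally, $E\sqrt{1+|U_k|}\le Ck^{1/4}$, and replacing $U$ by $S$ costs at most $2\bar n^{1/10}E\Xi$. ∎

### 6.3. Proof of Theorem 3.1

Let $m=\lfloor\lambda^{-2/7}T^{3/7}\rfloor$, so that
$$m^{-3}\sim\lambda\sqrt m\,T^{-3/2}\sim\lambda^{6/7}T^{-9/7}. \tag{6.10}$$
We must show that $m^3\inf_NEL_N\to\kappa$. Fix $M$ and put $J=Mm$.

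*Lower bound.* We may assume $EN\le T$, since otherwise $m^3EL_N\ge m^3/T\to\infty$. The definition of $\lambda$, the bound (6.1) and uniform integrability give
$$E\big|u(S_J/\sqrt T)-\lambda|S_J|/\sqrt T\big|=o(\sqrt{m/T}).$$
Also $T^{-2/5}+J/T=o(\sqrt{m/T})$, because $\sqrt{m/T}\asymp T^{-2/7}$. Lemma 6.4 and (6.10) therefore yield, uniformly in $N$,
$$m^3EL_N\ge E[\ell_N;N<J]+E[|S_J|/\sqrt m;\,N\ge J]-o(1)=E\Gamma_{\min(N,J)}-o(1).$$
By Lemma 6.3, the lower limit is at least $w_M(0)$. Take the supremum over $M$.

*Upper bound.* Fix $a>0$ and put $h=\sqrt{M/m}$. Below, $C$ does not depend on $a$ or $M$, while the $O$ and $o$ terms may.

First run the rule $N^*$ from the proof of Lemma 6.3. If $N^*<J$, stop at $N=N^*$ and set $\nu=J$. Otherwise, let $\nu$ be the first $n\ge J$ at which
$$|U_n|\le h,\quad\text{or}\quad|S_n|\ge a\sqrt T,\quad\text{or}\quad\delta_n>\delta_*,\quad\text{or}\quad n\ge T^2.$$
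Since $T^{1/5}=o(\sqrt m)$, Lemma 6.6 gives
$$v:=\frac{E[|S_\nu|;N^*=J]}{\sqrt m}\le E[\Gamma_J;N^*=J]+CM^{-1/2}+o(1). \tag{6.11}$$
In particular, $E|S_\nu|\le C\sqrt J$.

Let $\Theta=|S_J|+|Y_\nu|$. Then $|S_\nu|\le a\sqrt T+\Theta$. Since $EY_\nu^4\le EY_1^4\,E\nu$, we have $E\Theta^2\le C(J+\sqrt{E\nu})$. Wald's identity gives
$$E\nu=ES_\nu^2\le a\sqrt T\,E|S_\nu|+\sqrt{E\nu}\,\|\Theta\|_2.$$
It follows that $E\nu\le C(a\sqrt{JT}+J)$ and $\|\Theta\|_2=O(\sqrt m)$. Sampling up to time $\nu$ thus contributes at most $Ca\sqrt M+o(1)$ to $m^3EL_N$.

On $\{N^*=J\}$, complete the rule according to the first of the following cases that applies.

*(a) $|U_\nu|\le h$ and $\delta_\nu\le\delta_*$.* Stop at $N=\nu$. Then $\ell_N\le4m^3h^2/J^2=4/M$.

*(b) $|S_\nu|\ge a\sqrt T$.* This case has probability at most $v\sqrt m/(a\sqrt T)$. Apply Lemma 6.5 to the walk after $\nu$, with the sign of $S_\nu$, and stop at $N=\nu+\sigma$. Then
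$$\frac{|Z_N|}N\le\frac{|\pm a\sqrt T+S_N-S_\nu|}\sigma+\frac\Theta{\eta T}+\sup_{n\ge\eta T}|r_n|.$$
The last two terms have $L^2$ norm $O(\sqrt m/T)=o(m^{-3/2})$. By Minkowski's inequality and (6.10), the squared error and the additional sampling contribute at most $\alpha(a)v+o(1)$ to $m^3EL_N$. Here $\alpha(a)=(u(a)/a+a)/\lambda\ge1$.

*(c) Otherwise.* Stop at $N=\max(\nu,\lceil T\rceil)$. Either $\nu\ge T^2$ or $\sup_{n\ge J}\delta_n>\delta_*$, and the latter event has probability $O(J^{-2})$. By Lemma 6.1 and the Cauchy–Schwarz inequality, the squared error and the additional sampling contribute $O(T^{-2}+T^{-1}J^{-1})=o(m^{-3})$ to $EL_N$.

Add these contributions to $E[\ell_{N^*};N^*<J]$. Using (6.11) and $E\Gamma_{N^*}\to w_M(0)\le\kappa$, we get
$$\limsup_{c\downarrow0}\,m^3\inf_NEL_N\le\alpha(a)(\kappa+CM^{-1/2})+4/M+Ca\sqrt M.$$
Let $a\downarrow0$, so that $\alpha(a)\to1$, and then let $M\to\infty$. ∎

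### 6.4. Proof of Theorem 3.2

We first bound the tails of $N_c$, following the reverse martingale argument of De and Chattopadhyay (2015). Let $\widehat\omega_n$ be the U-statistic with the symmetrized kernel $|x_1-x_2||x_1-x_3|$. Then
$$\frac{s_{wn}^2}4=\frac n{n-1}\Big\{\frac{n-2}{n-1}\widehat\omega_n+\frac{2s_n^2}{n-1}-\widehat\Delta_n^2\Big\}.$$
So for large $n$, $V_n$ is close to $\xi$ whenever the five U-statistics $\overline X_n,\widehat\Delta_n,s_n^2,\widehat\tau_n,\widehat\omega_n$ are close to their means. Their kernels have finite fourth moments, and hence
$$P\Big(\sup_{n\ge l}|V_n-\xi|\ge\xi/2\Big)\le Cl^{-2}.$$
For small $c$, we have $N_c\ge(A/c)^{1/3}\asymp T^{2/3}$. The event $N_c<T/2$ requires $V_{N_c}<\xi/2$. For integers $n\ge2T-1$, the event $N_c>n$ requires $V_n>3\xi/2$. With Lemma 6.1, these facts give
$$P(N_c\notin[T/2,2T])\le CT^{-4/3},\quad E(N_c-2T)_+\le\frac CT,\quad E[(G_{N_c}-G)^2;N_c<T/2]\le CT^{-4/3}. \tag{6.12}$$
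Write $N=N_{g,k}$.

*(i)* Let $h=k^{-1/2}/(2\xi)$. Let $\nu$ be the first $n\ge k$ with $|U_n|\le h$ or $\delta_n>\delta_*$, capped at $k+\lceil2T\rceil\le CT$. Lemma 6.6 gives $E|S_\nu|\le C\sqrt k$. The moment inequality for stopped walks (Gut, 2009, Section 1.5) gives $ES_\nu^4\le CE\nu^2\le CT\,E\nu$. Since
$$E\nu=ES_\nu^2\le(E|S_\nu|)^{2/3}(ES_\nu^4)^{1/3},$$
we obtain $E\nu\le C\sqrt{kT}$.

Let $\Omega$ be the event that $\sup_{n\ge k}\delta_n\le\delta_*$ and $T/2\le N_c\le2T$. On $\Omega$, for $n\ge k$, the inequality $|U_n|\le h$ implies $|G_n-g|\le k^{-3/2}$. Hence $N\le\nu$ on $\Omega$. Moreover, on $\Omega$, either $|G_N-G|\le k^{-3/2}$ or $N=N_c\ge T/2$. In the second case,
$$\frac{|Z_N|}N\le\frac2T\max_{n\le\nu}|S_n|+\sup_{n\ge T/2}|r_n|.$$
Doob's inequality and Lemma 6.1 give
$$E[L_N;\Omega]\le C(k^{-3}+E\nu/T^2)\le C\sqrt k\,T^{-3/2}.$$

Next, $P(\Omega^c)\le C(k^{-2}+T^{-4/3})$. By (6.12), Lemma 6.1 and the Cauchy–Schwarz inequality,
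$$E[L_N;\Omega^c]\le C\{k^{-3}+T^{-4/3}+T^{-1}P(\Omega^c)^{1/2}\}\le CT^{-9/7}\le C\sqrt k\,T^{-3/2}.$$
Since $\rho_N(F)=T\,EL_N/2$, part (i) follows.

*(ii)* For small $c$, the event $N\ne N_c$ requires $\sup_{n\ge k}|G_n-G|\ge|G-g|/2$. By (6.4) and Doob's inequality with ten moments, its probability is $O(k^{-5})=O(c^{15/14})$. Squared errors are at most one, so
$$|R_N(F)-R_{N_c}(F)|\le(A+2cT)P(N\ne N_c)+cE(N_c-2T)_+=o(c).\qquad∎$$

### 6.5. Proof of Theorem 3.3

For $|\theta|\le\theta_0$, the tenth moment of $F_\theta$ is bounded. Its mean and $\xi(F_\theta)$ are positive and continuous in $\theta$. Thus $2cn_c\asymp1/T$ throughout the family. Also, (6.12) and the bound for $G_n$ in Lemma 6.1 hold uniformly in $\theta$, with $G$ and $n_c$ evaluated at $F_\theta$.

*Upper bound.* These uniform bounds give $R_{N_c}(F_\theta)\le C/T$. With $g=G$,
$$R_{N_{g,k}}(F_\theta)\le R_{N_c}(F_\theta)+A\,E_\theta\sup_{n\ge k}(G_n-G_{F_\theta})^2\le C(T^{-1}+k^{-1}).$$
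Take $k=\lceil\epsilon\rho^2T\rceil$, first choosing $\epsilon$ small and then $C_1$ large. Theorem 3.2(i) applies and gives $\rho_{N_{g,k}}(F)\le\rho$. The last display gives $\sup_\theta\rho_{N_{g,k}}(F_\theta)\le C\rho^{-2}$.

*Lower bound.* Let $R\ge2$ be a large constant, and put $\rho_0=1/R$ and $k=\lceil R\rho^2T\rceil$. Then $k\ge T^{3/7}\to\infty$.

Suppose $\rho_N(F)\le\rho$. Then $T\,EL_N\le2\rho$, and so $EN\le T$. Lemma 6.4 and (6.1) imply
$$E[|S_k|/\sqrt k;\,N\ge k]\le C\sqrt{T/k}\,(\rho+T^{-2/5}+k/T)\le CR^{-1/2}.$$
For large $k$, we have $P(|S_k|\le\sqrt k/4)\le1/4$. Hence $P(N\ge k)\le1/2$ if $R$ is large. Chebyshev's inequality also gives
$$P(|G_N-G|>k^{-1/2})\le2\xi^2k\rho/T\le4\xi^2R^{-2}\le1/4.$$
Therefore the event $\mathcal E=\{N<k,\ |G_N-G|\le k^{-1/2}\}$, which belongs to $\mathcal F_k$, has probability at least $1/4$.

Since $G_{F_\theta}=G+\theta E[b(X_1)\psi(X_1)]+O(\theta^2)$, there is $\theta=O(k^{-1/2})$ with $|G_{F_\theta}-G|\ge2k^{-1/2}$. As in Brown and Low (1996), apply the Cauchy–Schwarz inequality to the likelihood ratio:
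$$P(\mathcal E)^2\le P_\theta(\mathcal E)\Big(E\frac1{1+\theta b(X_1)}\Big)^k\le P_\theta(\mathcal E)(1+C\theta^2)^k\le CP_\theta(\mathcal E).$$
On $\mathcal E$, the error under $F_\theta$ is at least $k^{-1/2}$. Thus $R_N(F_\theta)\ge1/(Ck)$, and $\rho_N(F_\theta)\ge T/(Ck)$. This is at least $1/(C_1\rho^2)$ when $C_1$ is large enough. ∎
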